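\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Vaaler's Theorem for Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaaler's Theorem says that every $n$-dimensional central section of the cube $[-1,1]^d$ has volume at least $2^n$. Heck, Reis and Rothvoss proved a Gaussian version for normalized zonotopes, at the price of a constant dilation. We show that in the right position nothing has to be lost.

Let $Z=\sum_i c_i[-u_i,u_i]\subseteq\R^d$ be in Lewis position, meaning that the $u_i$ are unit vectors, $c_i>0$ and $\sum_i c_iu_iu_i^\top=I_d$. Every full-dimensional centered zonotope has such a linear image. We prove that $\Vol_H(Z\cap H)\ge 2^n$ for every $n$-dimensional subspace $H$ and determine the cases of equality. Moreover, every centered Gaussian measure gives $Z$ at least the mass of the cube $[-1,1]^d$ rotated onto its principal axes, and Vaaler's comparison with a Gaussian on all symmetric convex sets holds for $Z$ with the same constant as for the cube. On the polar side, every $n$-dimensional orthogonal projection of $Z^\circ$ has volume at most $2^n/n!$.
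\end{abstract}

\section{Introduction}

A \emph{slicing inequality} bounds the size of the intersection of a convex body with a subspace. Lower bounds of this type are a basic source of existence theorems: a section of large volume contains a nonzero lattice point, and a section of large Gaussian measure contains a partial coloring. The model result is Vaaler's Theorem~\cite{Vaa79}, which states that the cube $B_\infty^d=[-1,1]^d$ satisfies
\[
 \Vol_H(B_\infty^d\cap H)\ge 2^n
\]
for every linear subspace $H$ of dimension $n$. The bound does not depend on $d$, and coordinate subspaces attain it.

This paper concerns \emph{zonotopes}, by which we mean Minkowski sums of finitely many segments centered at the origin. A zonotope $Z\subseteq\R^d$ is in \emph{Lewis position} if
\begin{equation}\label{eq:lewis}
 Z=\sum_{i=1}^m c_i[-u_i,u_i],\qquad \|u_i\|_2=1,\quad c_i>0,\qquad \sum_{i=1}^m c_iu_iu_i^\top=I_d .
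\end{equation}
Every full-dimensional zonotope can be brought into this position by an invertible linear map~\cite{Lew78,Bal91b}. The cube is one example. At the other extreme, evenly spread directions $u_i$ give approximately a Euclidean ball. Three lines of work lead to our question.

\paragraph{Sections of the cube.}
Vaaler derived his theorem from a stronger fact: on every symmetric convex set, Lebesgue measure restricted to the cube dominates the measure $e^{-\pi\|x\|_2^2/4}dx$. This kind of domination is preserved under products of even log-concave measures~\cite{Kan77}, so it suffices to check it on a line. The same principle was applied to $\ell_p$-balls by Meyer and Pajor~\cite{MP88}, and to the Gaussian measure of cube sections by Barthe, Gu\'edon, Mendelson and Naor~\cite{BGMN05}. The polar statement, that $n$-dimensional projections of $B_1^d$ have volume at most $2^n/n!$, was proved only recently by Ivanov~\cite{Iva26}.

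\paragraph{The volume of zonotopes.}
Ball~\cite{Bal91a,Bal91b} showed that a zonotope in Lewis position has $\Vol(Z)\ge 2^d$ and $\Vol(Z^\circ)\le 2^d/d!$. The first bound and its analogue for the standard Gaussian measure also follow from Barthe's reverse Brascamp--Lieb inequality~\cite{Bar98}; see~\cite{LYZ04,BFH16} for extensions and stability. Ball's bounds pass to \emph{projections} of $Z$ and \emph{sections} of $Z^\circ$, because a projection of $Z$ contains a zonotope in Lewis position. This reasoning does not apply to sections of $Z$, which up to linear maps include all symmetric polytopes.

\paragraph{Sections of zonotopes.}
In their work on vector balancing, Heck, Reis and Rothvoss~\cite{HRR22} call a zonotope $K=\sqrt{d/m}\,A^\top B_\infty^m$ \emph{normalized} if $A\in\R^{m\times d}$ has orthonormal columns and rows of length at most $2\sqrt{d/m}$. Their main technical theorem is the estimate
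\begin{equation}\label{eq:hrr}
 \gamma_H(CtK\cap H)\ge\exp\big(-e^{-t^2/2}\dim H\big)\qquad(t\ge1),
\end{equation}
where $\gamma_H$ is the standard Gaussian measure on $H$ and $C$ is a large constant arising from an iterated Kadison--Singer partition. Since then, Reis~\cite{Rei26} has determined the order of the vector balancing constant of zonotopes, and Reis and Rothvoss~\cite{RR26} have shown that $O(d)$ segments approximate any zonotope up to a constant factor. These results leave the extremal problem behind \eqref{eq:hrr} unanswered, and we have not found it posed in the literature:
\begin{quote}
\emph{Among all zonotopes in Lewis position, does the cube have the smallest sections?}
\end{quote}

\subsection{Our contributions}

The answer is yes. Our main result contains Vaaler's Theorem (when $Z=B_\infty^d$) and Ball's lower bound (when $n=d$). Throughout, $H$ denotes a nonzero linear subspace.

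\begin{theorem}\label{thm:volume}
For any zonotope $Z\subseteq\R^d$ in Lewis position and any $n$-dimensional subspace $H$ one has $\Vol_H(Z\cap H)\ge2^n$. Equality holds if and only if
\begin{equation}\label{eq:split}
 Z=[-e_1,e_1]+\dots+[-e_n,e_n]+Z'
\end{equation}
for an orthonormal basis $e_1,\dots,e_n$ of $H$ and a zonotope $Z'\subseteq H^\perp$.
\end{theorem}

Cubes are extremal for every centered Gaussian measure as well. Let $g$ denote a standard Gaussian variable and put $p(t):=\Pr[|g|\le t]$.

\begin{theorem}\label{thm:gauss}
Let $Z\subseteq\R^d$ be a zonotope in Lewis position. Let $G$ be a centered Gaussian vector whose covariance matrix has range $H$ and nonzero eigenvalues $\sigma_1^2,\dots,\sigma_n^2$. Then
\[
 \Pr[G\in Z]\ge\prod_{j=1}^n p(1/\sigma_j).
\]
Equality holds if and only if \eqref{eq:split} holds with $e_1,\dots,e_n$ being eigenvectors of the covariance matrix.
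\end{theorem}

When $Z$ is a rotated cube, this comparison is related to the optimality of the Karhunen--Lo\`eve basis; see~\cite{LT16} and the work of Mallat and Zeitouni discussed there. For general zonotopes it gives the exact form of \eqref{eq:hrr}, together with an explicit measure bound for the body used in partial coloring arguments.

\begin{corollary}\label{cor:hrr}
(i) Any normalized zonotope $K\subseteq\R^d$, any $n$-dimensional subspace $H$ and any $t>0$ satisfy $\gamma_H(2tK\cap H)\ge p(t)^n$. Equality is attained for all $d$, $n$ and $t$.

(ii) If $Z\subseteq\R^d$ is in Lewis position and $w_1,\dots,w_k\in\R^d$, then the set $\{x\in\R^k:\sum_jx_jw_j\in Z\}$ has standard Gaussian measure at least $\exp(-\frac\pi4\sum_j\|w_j\|_2^2)$.
\end{corollary}

Next, the domination of measures behind Vaaler's proof remains true, although a zonotope is not a product.

\begin{theorem}\label{thm:peaked}
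Let $Z\subseteq\R^d$ be a zonotope in Lewis position, $H$ an $n$-dimensional subspace and $Q\subseteq H$ a closed convex set with $Q=-Q$. Then
\[
 \Vol_H(Z\cap Q)\ge\int_Q e^{-\pi\|x\|_2^2/4}\,dx
 \qquad\text{and}\qquad
 \gamma_H(rZ\cap Q)\ge p(r)^n\,\gamma_H\Big(\frac{Q}{p(r)}\Big)\quad\text{for all } r>0,
\]
where the integral is with respect to Lebesgue measure on $H$.
\end{theorem}

Finally we prove the polar inequality, which contains Ivanov's theorem and Ball's upper bound. Write $\Pi_H$ for the orthogonal projection onto $H$ and $h_K(y):=\max_{x\in K}\ip xy$.

\begin{theorem}\label{thm:polar}
Let $Z\subseteq\R^d$ be a zonotope in Lewis position and let $G$ be a standard Gaussian vector in an $n$-dimensional subspace $H$. Then $\E e^{-r\,h_{Z\cap H}(G)}\le(\E e^{-r|g|})^n$ for all $r>0$. In particular,
\[
 \Vol_H(\Pi_HZ^\circ)\le\frac{2^n}{n!},
\]
and the mean width of $Z\cap H$ in $H$ is at least that of $B_\infty^n$ in $\R^n$.
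\end{theorem}

The obvious attempt at these theorems is to use the intersection of strips $\{x:|\ip x{u_i}|\le1\ \forall i\}$, which lies in $Z$. For evenly spread directions, however, this body is close to the unit ball, while $Z$ has radius about $\sqrt{2d/\pi}$. Instead we attach to each segment a convex function that evolves in time. These functions satisfy a differential inequality and a Hessian bound, and we show that both properties survive the Minkowski sum \eqref{eq:lewis} and the restriction to a subspace (Lemma~\ref{lem:potential}). After that, $m$ and $d$ play no further role.

The argument draws on several known ideas. It follows the pattern of the heat flow proofs of the Brascamp--Lieb inequality and its reverse~\cite{CLL04,BCCT08,BH09}. The Gaussian tilts are those of Eldan's stochastic localization~\cite{Eld13}, and the evolution \eqref{eq:phi} of their Legendre transform is known in physics as Wetterich's equation~\cite{Wet93}.

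\section{Preliminaries}

\paragraph{Probability.}
For $t\ge0$ we set
\[
 \mu(t):=\int_{-1}^1e^{-ts^2/2}ds,\qquad
 v(t):=\frac1{\mu(t)}\int_{-1}^1s^2e^{-ts^2/2}ds,\qquad
 \tau(t):=\frac{2\pi}{\mu(t)^2}.
\]
Then $\mu(0)=2$, $(\log\mu)'=-v/2$ and $\tau'=v\tau$. For $t>0$ we have $\mu(t)=\sqrt{2\pi/t}\;p(\sqrt t)<\sqrt{2\pi/t}$. The next two lemmas are proved in Appendix~\ref{app}. Part (ii) of the first is a simple case of the GHS inequality~\cite{EMN76}.

\begin{lemma}\label{lem:variance}
Let $t\ge0$. (i) One has $t<\tau(t)\le1/v(t)$. (ii) For $\theta\ne0$, the distribution on $[-1,1]$ with density proportional to $e^{\theta s-ts^2/2}$ has variance strictly less than $v(t)$.
\end{lemma}

\begin{lemma}\label{lem:laplace}
For $t>0$ let $V_t(s):=-\log\E e^{-|s+\sqrt t g|}$. Then $V_t$ is even, $|V_t'|\le1$, $0<V_t''(s)\le V_t''(0)$ and $\partial_tV_t=\frac12(V_t''-V_t'^2)$. Moreover $V_t(s)-|s|$ is bounded and tends to $0$ uniformly as $t\to0$.
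\end{lemma}

\paragraph{Linear algebra.}
For a symmetric operator $N$ and a subspace $E$, let $N_E$ be the \emph{compression} $\Pi_EN\Pi_E$, viewed as an operator on $E$. If $N\succ0$, the Schur complement formula gives $(N^{-1})_E\succeq(N_E)^{-1}$.

\begin{lemma}\label{lem:compress}
Let $N\succeq\frac1vI$ with $v>0$ and let $E$ have codimension $\ell$. Then
\[
 \Tr[(N_E)^{-1}]\ge\Tr[N^{-1}]-\ell v .
\]
In case of equality, the eigenvalues of $N^{-1}$ are those of $(N_E)^{-1}$ together with $\ell$ copies of $v$.
\end{lemma}
\begin{proof}
By Cauchy interlacing, the $j$-th smallest eigenvalue of $(N_E)^{-1}$ is at least the $j$-th smallest eigenvalue of $N^{-1}$. Each of the remaining $\ell$ eigenvalues of $N^{-1}$ is at most $v$. Equality forces all of these estimates to be tight.
\end{proof}

The following is a special case of Rotfel'd's trace inequality.

\begin{lemma}\label{lem:trace}
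If $N\succeq\frac1vI$ with $v>0$ and $D\succeq0$, then
\[
 \Tr[N^{-1}]-\Tr[(N+D)^{-1}]\le v\,\Tr\big[D(D+\tfrac1vI)^{-1}\big].
\]
\end{lemma}
\begin{proof}
With $X:=N^{-1/2}DN^{-1/2}$, the left side equals $\Tr[N^{-1}X(I+X)^{-1}]$, which is at most $v\Tr[X(I+X)^{-1}]$. The operator $X$ has the same eigenvalues as $D^{1/2}N^{-1}D^{1/2}\preceq vD$, and $s\mapsto s/(1+s)$ is increasing.
\end{proof}

\paragraph{Convex functions.}
Let $\Omega$ be an open convex subset of a Euclidean space $E$. We call $f:\Omega\to\R$ \emph{steep} if it is smooth, $\nabla^2f\succ0$, and $\nabla f:\Omega\to E$ is bijective. Its Legendre transform is $f^*(\theta):=\sup_{x\in\Omega}\{\ip\theta x-f(x)\}$. We use the following consequences of~\cite[Theorem 26.5]{Roc70} and the inverse function theorem.

If $F:E\to\R$ is smooth with $\nabla^2F\succ0$, then $\nabla F(E)$ is open and convex, and $F^*$ is steep on this set. If $f$ is steep, then $f^*$ is smooth on $E$. Smooth dependence on a parameter $t$ is preserved in both directions, and for $\theta=\nabla f_t(x)$ one has
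\begin{equation}\label{eq:legendre}
 \nabla f_t^*(\theta)=x,\qquad\nabla^2f_t^*(\theta)=\big(\nabla^2f_t(x)\big)^{-1},\qquad\partial_tf_t^*(\theta)=-\partial_tf_t(x).
\end{equation}
For bounded $\Omega$, a smooth function with positive definite Hessian is steep exactly when $\|\nabla f\|_2\to\infty$ at $\partial\Omega$. In that case steepness is preserved by adding a smooth convex function defined on all of $E$. If also $0\in\Omega$, it is preserved by restriction to a subspace $H$. Indeed, comparing $f$ with its tangent plane at $x$ on a small ball around $0$ gives constants $\rho,C>0$ with $\ip{\Pi_H\nabla f(x)}x=\ip{\nabla f(x)}x\ge\rho\|\nabla f(x)\|_2-C$ for $x\in\Omega\cap H$.

\paragraph{Zonotopes.}
From now on $Z$ is as in \eqref{eq:lewis}, $n:=\dim H$, and $\Omega:=\mathrm{int}(Z)\cap H$. We have $h_Z(\xi)=\sum_ic_i|\ip\xi{u_i}|$, and taking traces in \eqref{eq:lewis} gives $\sum_ic_i=d$. The Cauchy--Schwarz inequality and \eqref{eq:lewis} give
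\begin{equation}\label{eq:bessel}
 \Big\|\sum_ic_iy_iu_i\Big\|_2^2\le\sum_ic_iy_i^2\qquad\text{for all }y\in\R^m.
\end{equation}

\section{A potential for sections of zonotopes}

In this section we construct the convex functions on which Theorems~\ref{thm:volume}, \ref{thm:gauss} and~\ref{thm:peaked} rest. We often abbreviate $v=v(t)$.

\subsection{A single segment}

For $t\ge0$ let $\Lambda_t(\theta):=\log\big(\frac1{\mu(t)}\int_{-1}^1e^{\theta s-ts^2/2}ds\big)$. Its first two derivatives are the mean and the variance of the distribution in Lemma~\ref{lem:variance}. In particular $\Lambda_t'$ is an odd diffeomorphism from $\R$ onto $(-1,1)$. Define
\[
 \varphi_t(y):=\Lambda_t^*(y)-\frac t2y^2\qquad(-1<y<1).
\]
For $y=\Lambda_t'(\theta)$ we have $\varphi_t''(y)+t=1/\Lambda_t''(\theta)$. Hence Lemma~\ref{lem:variance} yields
\begin{equation}\label{eq:phi2}
 \varphi_t''(y)+t\ge\frac1{v}>t,
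\end{equation}
where the first inequality is tight exactly for $y=0$. So $\varphi_t$ is even and steep, and $\varphi_t(0)=0$. Differentiating the integral gives $\partial_t\Lambda_t(\theta)=\frac v2-\frac12(\Lambda_t''(\theta)+y^2)$. By \eqref{eq:legendre}, therefore,
\begin{equation}\label{eq:phi}
 \partial_t\varphi_t(y)=\frac12\Big(\frac1{\varphi_t''(y)+t}-v\Big).
\end{equation}

\subsection{Summing the segments and taking a section}

Consider the function $F_t(\xi):=\sum_ic_i\varphi_t^*(\ip\xi{u_i})$ on $\R^d$. Put $y_i:=(\varphi_t^*)'(\ip\xi{u_i})\in(-1,1)$ and $s_i:=1/\varphi_t''(y_i)$. Then
\begin{equation}\label{eq:F}
 \nabla F_t(\xi)=\sum_ic_iy_iu_i,\qquad M:=\nabla^2F_t(\xi)=\sum_ic_is_iu_iu_i^\top\succ0 .
\end{equation}
The range of $\nabla F_t$ is an open subset of $Z$. It is all of $\mathrm{int}(Z)$: since $\varphi_t^*(r)/|r|\to1$ as $|r|\to\infty$, the function $F_t(\xi)-\ip x\xi$ is coercive for every $x\in\mathrm{int}(Z)$. Thus $F_t^*$ is steep on $\mathrm{int}(Z)$. We define the \emph{potential} $\Psi_t$ as the restriction of $F_t^*$ to $\Omega$. Its derivatives are taken within $H$.

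\begin{lemma}\label{lem:potential}
The functions $\Psi_t$ are even and steep, with $\Psi_t\ge\Psi_t(0)=0$ and $|\partial_t\Psi_t|\le d/2$. For $t\ge0$ and $x\in\Omega$, the operator $N:=\nabla^2\Psi_t(x)+tI_H$ satisfies
\begin{enumerate}
\item[(i)] $N\succeq\frac1vI_H$, with equality if $x=0$;
\item[(ii)] $\partial_t\Psi_t(x)\le\frac12\big(\Tr[N^{-1}]-nv\big)$.
\end{enumerate}
Suppose that $t>0$ and (ii) is tight at $x=\nabla F_t(\xi)$, and let $J:=\{i:\ip\xi{u_i}\ne0\}$. Then
\begin{enumerate}
\item[(iii)] $u_i\perp u_l$ whenever $i\in J$ and $l\notin J$. Moreover, $\mathrm{span}\{u_i:i\in J\}$ contains $x$, and its dimension is the rank of $vI_H-N^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F_t$ is even with $F_t(0)=0$, so $\Psi_t$ is even and has minimum $\Psi_t(0)=0$. Write $x=\nabla F_t(\xi)$ and use the notation of \eqref{eq:F}. The function $\omega(s):=s/(1+ts)$ is increasing and concave. By \eqref{eq:phi2} we have $\omega(s_i)\le v$, with equality exactly when $\ip\xi{u_i}=0$. Applying \eqref{eq:legendre} twice and then \eqref{eq:phi}, we get
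\begin{equation}\label{eq:dtPsi}
 \partial_t\Psi_t(x)=\sum_ic_i\,\partial_t\varphi_t(y_i)=\frac12\Big(\sum_ic_i\omega(s_i)-dv\Big).
\end{equation}
This lies in $[-d/2,0]$ because $v\le1$.

Let $z_1,\dots,z_d$ be an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_1,\dots,\lambda_d$. By \eqref{eq:lewis}, each $\lambda_j=\sum_ic_i\ip{u_i}{z_j}^2s_i$ is a convex combination of the $s_i$. Hence $\omega(M)\preceq vI_d$, with equality if $\xi=0$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \Tr[\omega(M)]=\sum_j\omega(\lambda_j)\ge\sum_j\sum_ic_i\ip{u_i}{z_j}^2\omega(s_i)=\sum_ic_i\omega(s_i).
\end{equation}
The operator $N$ is the compression of $M^{-1}+tI_d=\omega(M)^{-1}$ to $H$. This proves (i). Lemma~\ref{lem:compress} gives
\begin{equation}\label{eq:drop}
 \Tr[N^{-1}]\ge\Tr[\omega(M)]-(d-n)v,
\end{equation}
and (ii) follows from \eqref{eq:dtPsi}, \eqref{eq:jensen} and \eqref{eq:drop}.

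Now let $t>0$ and suppose (ii) is tight, so that \eqref{eq:jensen} and \eqref{eq:drop} are both equalities. Since $\omega$ is strictly concave, $s_i=\lambda_j$ whenever $\ip{u_i}{z_j}\ne0$. So each $u_i$ is an eigenvector of $\omega(M)$ with eigenvalue $\omega(s_i)$, and this eigenvalue is $v$ exactly when $i\notin J$. This gives the orthogonality. As the $u_i$ span $\R^d$, it also shows that $\mathrm{span}\{u_i:i\in J\}$ is the range of $vI_d-\omega(M)$. By the equality case of Lemma~\ref{lem:compress}, that operator has the same rank as $vI_H-N^{-1}$. Finally $y_i=0$ for $i\notin J$, so $x$ lies in the span by \eqref{eq:F}.
\end{proof}

\subsection{From potentials to integrals}

The next lemma turns a family of steep functions into a quantity that interpolates between a value at the origin and an integral over the section.

\begin{lemma}\label{lem:flow}
Let $(\Theta_t)_{t\ge t_0}$ be a smooth family of even steep functions on $\Omega$. Let $P_t$ be orthogonal projections in $H$ that are constant between finitely many jump times and equal to $I_H$ for large $t$. Put $R_t:=\int_{t_0}^tP_s\,ds$. Assume that $\partial_t\Theta_t$ and $(\nabla^2\Theta_t+R_t)^{-1}$ are bounded on $\Omega$, uniformly on bounded time intervals. Define
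\[
 W_t(\theta):=\sup_{x\in\Omega}\Big\{\ip\theta x-\Theta_t(x)-\frac12\ip{x}{R_tx}\Big\},\qquad
 q(t):=\E_{\theta\sim\mathcal N(0,R_t)}\big[e^{W_t(\theta)}\big].
\]
\begin{enumerate}
\item[(i)] The function $q$ is continuous and $q(t_0)=e^{-\Theta_{t_0}(0)}$.
\item[(ii)] Between the jump times, with $x=\nabla W_t(\theta)$,
\[
 q'(t)=\E_{\theta\sim\mathcal N(0,R_t)}\Big[e^{W_t(\theta)}\Big(\frac12\Tr\big[P_t(\nabla^2\Theta_t(x)+R_t)^{-1}\big]-\partial_t\Theta_t(x)\Big)\Big].
\]
\item[(iii)] If $U$ is continuous on $Z\cap H$ and $\Theta_t\ge U-o(1)$ uniformly on $\Omega$ as $t\to\infty$, then
\[
 \limsup_{t\to\infty}\mu(t)^nq(t)\le\int_{Z\cap H}e^{-U(x)}dx .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:legendre}, at $x=\nabla W_t(\theta)\in\Omega$ we have
\[
 \nabla^2W_t(\theta)=(\nabla^2\Theta_t(x)+R_t)^{-1},\qquad
 \partial_tW_t(\theta)=-\partial_t\Theta_t(x)-\tfrac12\|P_tx\|_2^2 .
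\]
So $\nabla W_t$, $\nabla^2W_t$ and $\partial_tW_t$ are bounded on bounded time intervals, and $e^{W_t}$ grows at most exponentially. We may therefore apply It\^o's formula to the Gaussian martingale with covariance $R_t$ and take expectations. This shows that $q$ is continuous and that, between the jump times,
\[
 q'(t)=\E\Big[e^{W_t}\Big(\partial_tW_t+\tfrac12\Tr[P_t\nabla^2W_t]+\tfrac12\|P_t\nabla W_t\|_2^2\Big)\Big].
\]
The two terms involving $\|P_tx\|_2^2$ cancel, which gives (ii). Since $R_{t_0}=0$ and $\Theta_{t_0}$ is minimal at $0$, we also get (i).

For large $t$ the operator $R_t-tI_H$ is constant. Hence $R_t\succeq\frac t2I_H$ and $\det R_t=(1+o(1))t^n$. Substituting $\theta=R_ty$ and completing the square gives
\[
 q(t)=\frac{\sqrt{\det R_t}}{(2\pi)^{n/2}}\int_H\exp\Big(-\inf_{x\in\Omega}\Big\{\Theta_t(x)+\frac12\ip{x-y}{R_t(x-y)}\Big\}\Big)dy .
\]
As $\mu(t)\le\sqrt{2\pi/t}$, it follows that
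\[
 \mu(t)^nq(t)\le(1+o(1))\int_H\exp\Big(-\min_{x\in Z\cap H}\Big\{U(x)+\frac t4\|x-y\|_2^2\Big\}\Big)dy .
\]
The last integrand is integrable. As $t\to\infty$ it decreases to $e^{-U(y)}$ on $Z\cap H$ and to $0$ elsewhere, so (iii) follows by dominated convergence.
\end{proof}

\section{Volume and Gaussian measure of sections}

We obtain Theorems~\ref{thm:volume} and~\ref{thm:gauss} from the following common generalization.

\begin{theorem}\label{thm:weighted}
Let $Z$ be in Lewis position and let $B\succeq0$ be an operator on $H$ with eigenvalues $b_1,\dots,b_n$. Then
\[
 \int_{Z\cap H}e^{-\ip x{Bx}/2}dx\ge\prod_{j=1}^n\mu(b_j).
\]
Equality holds if and only if \eqref{eq:split} holds for an orthonormal eigenbasis $e_1,\dots,e_n$ of $B$.
\end{theorem}

\subsection{The lower bound}

Let $H_t$ be the span of the eigenvectors of $B$ with eigenvalue less than $t$, and let $k_t:=\dim H_t$. We apply Lemma~\ref{lem:flow} with
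\[
 t_0:=0,\qquad\Theta_t(x):=\Psi_t(x)+\tfrac12\ip x{Bx},\qquad P_t:=\Pi_{H_t}.
\]
Then $R_t=(tI_H-B)_+$, whose range is $H_t$. With $N$ as in Lemma~\ref{lem:potential} and $D:=(B-tI_H)_+$, we have
\[
 \nabla^2\Theta_t(x)+R_t=N+D\succeq\tfrac1vI_H .
\]
Together with $|\partial_t\Psi_t|\le d/2$, this verifies the boundedness assumptions. Since $D$ vanishes on $H_t$, the operators $N+D$ and $N$ have the same compression to $H_t$. Therefore
\begin{equation}\label{eq:chain}
 \Tr[P_t(N+D)^{-1}]\ \ge\ \Tr[(N_{H_t})^{-1}]
 \ \stackrel{\text{Lem.~\ref{lem:compress}}}{\ge}\ \Tr[N^{-1}]-(n-k_t)v
 \ \stackrel{\text{Lem.~\ref{lem:potential}(ii)}}{\ge}\ 2\,\partial_t\Psi_t(x)+k_tv .
\end{equation}
By Lemma~\ref{lem:flow}(ii) we get $q'(t)\ge\frac12k_tv(t)q(t)$ whenever $t>0$ is not an eigenvalue of $B$. Because $(\log\mu)'=-v/2$, the function
\[
 \tilde q(t):=q(t)\prod_{j=1}^n\frac{\mu(t)}{\mu(\min\{t,b_j\})}
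\]
is nondecreasing, and $\tilde q(0)=1$. As $\Psi_t\ge0$, Lemma~\ref{lem:flow}(iii) applies with $U(x)=\frac12\ip x{Bx}$ and gives
\begin{equation}\label{eq:final}
 1\le\lim_{t\to\infty}\tilde q(t)\le\frac1{\prod_j\mu(b_j)}\int_{Z\cap H}e^{-\ip x{Bx}/2}dx .
\end{equation}
This is the inequality of Theorem~\ref{thm:weighted}.

\subsection{The cases of equality}

If \eqref{eq:split} holds for an eigenbasis of $B$, then $Z\cap H$ is a cube, the integral factorizes, and we have equality.

Conversely, suppose that equality holds. Then $\tilde q$ is constant by \eqref{eq:final}. Fix $t>0$ that is not an eigenvalue of $B$. The Gaussian $\mathcal N(0,R_t)$ has support $H_t$, so by continuity every step of \eqref{eq:chain} is tight at $x=\nabla W_t(\theta)$ for all $\theta\in H_t$. Say that a subspace $E\subseteq\R^d$ \emph{splits} if every $u_i$ lies in $E$ or in $E^\perp$. Such a subspace is spanned by some of the $u_i$, so there are only finitely many.

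\medskip\noindent
\textbf{Claim.} \emph{The subspace $H_t$ splits.}

\smallskip\noindent
\textbf{Proof of Claim.} Let $\mathcal S$ be the union of all splitting subspaces of dimension at most $k_t$. It is closed and invariant under scaling. Take $\theta\in H_t$ and $x=\nabla W_t(\theta)$. The second step of \eqref{eq:chain} is tight, so $vI_H-N^{-1}$ has rank at most $k_t$ by Lemma~\ref{lem:compress}. The third step is tight as well, so $x\in\mathcal S$ by Lemma~\ref{lem:potential}(iii).

Next, $\nabla W_t(0)=0$ by symmetry, and $\nabla^2W_t(0)=(\frac1vI_H+D)^{-1}$ by Lemma~\ref{lem:potential}(i). Since $D\theta=0$, we obtain
\[
 v\theta=\lim_{\varepsilon\to0}\frac{\nabla W_t(\varepsilon\theta)}\varepsilon\in\mathcal S .
\]
Thus $H_t\subseteq\mathcal S$. A real vector space covered by finitely many subspaces lies in one of them, and comparing dimensions proves the claim. \qed

\medskip
The claim holds for all the spectral subspaces $H_t$, including $H$ itself. Hence each $u_i$ either lies in $H^\perp$ or is an eigenvector of $B$.

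Now take $t>\max_jb_j$. Then $H_t=H$ and $\nabla W_t(H)=\Omega$, so Lemma~\ref{lem:potential}(ii) is tight on all of $\Omega$. As $H$ splits, \eqref{eq:F} shows that $\nabla F_t(\xi)\in\Omega$ for every $\xi\in H$. If $u_i,u_l\in H$ are not parallel, choose $\xi\in H$ orthogonal to $u_l$ but not to $u_i$. Then Lemma~\ref{lem:potential}(iii) gives $u_i\perp u_l$. So the $u_i$ in $H$ lie on pairwise orthogonal lines. By \eqref{eq:lewis}, these lines span $H$ and the weights on each line add up to $1$. This is \eqref{eq:split}, and the proof of Theorem~\ref{thm:weighted} is complete. \qed

\subsection{Proof of Theorems~\ref{thm:volume} and~\ref{thm:gauss} and Corollary~\ref{cor:hrr}}

Theorem~\ref{thm:volume} is the case $B=0$ of Theorem~\ref{thm:weighted}. For Theorem~\ref{thm:gauss}, let $B$ be the inverse on $H$ of the covariance matrix, so that $b_j=\sigma_j^{-2}$. Then multiply both sides by $\prod_j\sqrt{b_j/2\pi}$.

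\begin{proof}[Proof of Corollary~\ref{cor:hrr}]
(i) Let $K=\sqrt{d/m}\,A^\top B_\infty^m$ be normalized. For each nonzero row $A_i$ put $c_i:=\|A_i\|_2^2$ and $u_i:=A_i/\|A_i\|_2$. This defines a zonotope $Z$ in Lewis position. Since $c_iu_i=\|A_i\|_2A_i$ and $\|A_i\|_2\le2\sqrt{d/m}$, we have $Z\subseteq2K$. Now apply Theorem~\ref{thm:gauss} with covariance $t^{-2}\Pi_H$. If $A$ consists of $I_d$ and $3d$ zero rows, then $2K=B_\infty^d$, and coordinate subspaces give equality.

(ii) The function $\mathbf 1_{[-1,1]}(s)-e^{-\pi s^2/4}$ has integral zero, is nonnegative on $[-1,1]$, and is negative elsewhere. So its integral against any centered Gaussian density is nonnegative, that is,
\[
 p(1/\sigma)\ge\E e^{-\pi\sigma^2g^2/4}=(1+\pi\sigma^2/2)^{-1/2}\ge e^{-\pi\sigma^2/4}.
\]
Apply Theorem~\ref{thm:gauss} to the covariance matrix $\sum_jw_jw_j^\top$, whose trace is $\sum_j\|w_j\|_2^2$.
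\end{proof}

\section{Intersections with symmetric convex sets}

In this section we prove Theorem~\ref{thm:peaked}. We give the set $Q$ a potential of its own and run it on the clock $\tau(t)$. Its decrease then pays for the loss in Lemma~\ref{lem:trace}.

\begin{proof}[Proof of Theorem~\ref{thm:peaked}]
We may assume that $Q\neq\emptyset$. Fix $\kappa>0$ and let $f(x):=e^{-\kappa\,\mathrm{dist}(x,Q)}$, an even log-concave function on $H$. We will show that for every $b\ge0$,
\begin{equation}\label{eq:peaked}
 \int_{Z\cap H}f(x)e^{-b\|x\|_2^2/2}dx\ge\int_Hf(x)e^{-\tau(b)\|x\|_2^2/2}dx .
\end{equation}
Letting $\kappa\to\infty$ replaces $f$ by $\mathbf 1_Q$. The case $b=0$ is then the first claim, as $\tau(0)=\pi/2$. The case $b=r^2$, applied to $Q/r$, is the second claim after a change of variables, as $\tau(r^2)=r^2/p(r)^2$.

Write $\tau=\tau(t)$, let $X\sim\mathcal N(0,\frac1\tau I_H)$ and put $f_t(x):=\E f(x+X)$. By Pr\'ekopa's theorem, a convolution of log-concave functions is log-concave, so $f_t$ is log-concave. Since $\log f$ is $\kappa$-Lipschitz, so is $\log f_t$, and $\log f_t\to\log f$ uniformly as $t\to\infty$. Consider
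\[
 L_t(\theta):=\log\E\big[f(X)e^{\ip\theta X}\big]=\frac{\|\theta\|_2^2}{2\tau}+\log f_t(\theta/\tau).
\]
Its gradient and Hessian are the mean and the covariance of the tilted distribution. The second expression shows that $0\prec\nabla^2L_t\preceq\frac1\tau I_H$ and that $\nabla L_t$ maps $H$ onto $H$. Hence
\[
 U_t(x):=L_t^*(x)-\frac\tau2\|x\|_2^2
\]
is smooth, even and convex on $H$, with $U_t(0)=-\log f_t(0)$. Choosing $\theta=\tau x$ in the Legendre transform shows that $U_t\ge-\log f_t$.

Let $x=\nabla L_t(\theta)$ and $D:=\nabla^2U_t(x)\succeq0$, so that $\nabla^2L_t(\theta)=(D+\tau I_H)^{-1}$. Differentiating the density of $X$ gives
\[
 \partial_tL_t(\theta)=\frac{\tau'}2\Big(\frac n\tau-\Tr[(D+\tau I_H)^{-1}]-\|x\|_2^2\Big).
\]
Using \eqref{eq:legendre}, $\tau'=v\tau$ and $\tau\le1/v$, we conclude that
\begin{equation}\label{eq:dtU}
 -2\,\partial_tU_t(x)=v\,\Tr\big[D(D+\tau I_H)^{-1}\big]\ge v\,\Tr\big[D(D+\tfrac1vI_H)^{-1}\big].
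\end{equation}
The equality in \eqref{eq:dtU} also shows that $|\partial_tU_t|\le n/2$.

Now apply Lemma~\ref{lem:flow} with
\[
 t_0:=b,\qquad\Theta_t(x):=\Psi_t(x)+U_t(x)+\tfrac b2\|x\|_2^2,\qquad P_t:=I_H .
\]
Then $R_t=(t-b)I_H$ and $\nabla^2\Theta_t(x)+R_t=N+D\succeq\frac1vI_H$, with $N$ as in Lemma~\ref{lem:potential}. Lemma~\ref{lem:trace}, inequality \eqref{eq:dtU} and Lemma~\ref{lem:potential}(ii) give
\[
 \Tr[(N+D)^{-1}]\ \ge\ \Tr[N^{-1}]+2\,\partial_tU_t(x)\ \ge\ nv+2\,\partial_t\Theta_t(x).
\]
So $q'\ge\frac12nvq$, which means that $\mu(t)^nq(t)$ is nondecreasing. Its value at $t=b$ is $\mu(b)^nf_b(0)$. This is the right side of \eqref{eq:peaked}, because $\mu^2=2\pi/\tau$. By Lemma~\ref{lem:flow}(iii) with $U(x)=\frac b2\|x\|_2^2-\log f(x)$, its limit is at most the left side of \eqref{eq:peaked}.
\end{proof}

\section{Projections of the polar body}

For the polar inequality we smooth the support function directly. Lemma~\ref{lem:compress} again accounts for the $d-n$ missing dimensions. Recall that $\Pi_HZ^\circ$ is the polar of $Z\cap H$ within $H$. Its norm is therefore
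\[
 h(y):=h_{Z\cap H}(y)=\min_{z\in H^\perp}\sum_ic_i|\ip{y+z}{u_i}|\qquad(y\in H).
\]

\begin{proof}[Proof of Theorem~\ref{thm:polar}]
With $V_t$ from Lemma~\ref{lem:laplace}, define for $t>0$
\[
 h_t(y):=\min_{z\in H^\perp}\sum_ic_iV_t(\ip{y+z}{u_i})\qquad(y\in H).
\]
The sum is coercive and has a positive definite Hessian. So the minimizer $z$ is unique and depends smoothly on $(t,y)$. Also $h_t(0)=d\,V_t(0)$, and $h_t\to h$ uniformly as $t\to0$.

At the minimizer put $a_i:=\ip{y+z}{u_i}$ and $S:=\sum_ic_iV_t''(a_i)u_iu_i^\top$, so that $0\prec S\preceq V_t''(0)I_d$. The first order condition says that $\sum_ic_iV_t'(a_i)u_i$ lies in $H$, and this vector is $\nabla h_t(y)$. The Hessian of a partial minimum is the Schur complement, which here is $\nabla^2h_t(y)=((S^{-1})_H)^{-1}$. Thus \eqref{eq:bessel} and Lemma~\ref{lem:compress} give
\[
 \|\nabla h_t\|_2^2\le\sum_ic_iV_t'(a_i)^2,\qquad
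 \Delta h_t\ge\sum_ic_iV_t''(a_i)-(d-n)V_t''(0).
\]
Since $V_t'(0)=0$, we have $\partial_tV_t(0)=\frac12V_t''(0)$. It follows that
\[
 \partial_th_t=\frac12\sum_ic_i\big(V_t''(a_i)-V_t'(a_i)^2\big)
 \le\frac12\big(\Delta h_t-\|\nabla h_t\|_2^2\big)+(d-n)\,\partial_tV_t(0).
\]
Let $T:=r^2$ and $\eta(t):=\E e^{-h_t(\sqrt{T-t}\,G)}$ for $0<t\le T$. The derivatives $\nabla h_t$, $\nabla^2h_t$ and $\partial_th_t$ are bounded, locally uniformly in $t>0$. So for $0<t<T$,
\[
 \eta'(t)=\E\Big[e^{-h_t}\Big(-\partial_th_t+\tfrac12\Delta h_t-\tfrac12\|\nabla h_t\|_2^2\Big)\Big]\ge-(d-n)\,\partial_tV_t(0)\,\eta(t).
\]
Hence $\eta(t)e^{(d-n)V_t(0)}$ is nondecreasing. Comparing $t\to0$ with $t=T$ gives
\[
 \E e^{-r\,h(G)}\le e^{-h_T(0)+(d-n)V_T(0)}=e^{-nV_T(0)}=\big(\E e^{-r|g|}\big)^n .
\]
Multiplying by $(r\sqrt{2\pi})^n$ and letting $r\to\infty$, we obtain
\[
 n!\,\Vol_H(\Pi_HZ^\circ)=\int_He^{-h(y)}dy\le2^n .
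\]
Comparing the first order terms as $r\to0$ gives $\E h(G)\ge n\E|g|$, which is the statement on mean width.
\end{proof}

\section{Open problems}

Theorem~\ref{thm:gauss} is stated in terms of the eigenvalues of the covariance matrix. One may also hope for a bound in terms of the variances along the segments. For the cube, the following is the \v{S}id\'ak--Khatri inequality.

\begin{question}
Does every zonotope $Z$ as in \eqref{eq:lewis} and every centered Gaussian vector $G$ satisfy $\Pr[G\in Z]\ge\prod_i\Pr[|\ip G{u_i}|\le1]^{c_i}$?
\end{question}

Theorems~\ref{thm:polar} and~\ref{thm:volume} give sharp lower bounds on the first and the last intrinsic volume of $Z\cap H$. Our argument does not reach the intermediate ones.

\begin{question}
Let $Z$ be any zonotope in Lewis position, $\dim H=n$ and $1<j<n$. Is the $j$-th intrinsic volume of $Z\cap H$ at least $2^j\binom nj$?
\end{question}

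\appendix

\section{One-dimensional estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
(i) The bound $\tau>t$ is clear for $t=0$, and for $t>0$ it restates $\mu(t)<\sqrt{2\pi/t}$. The functions $f_1(s):=e^{-ts^2/2}\mathbf 1_{[-1,1]}(s)$ and $f_2(s):=e^{-\tau s^2/2}$ both have integral $\mu(t)$. Moreover $f_1\ge f_2$ on $[-1,1]$ and $f_1\le f_2$ elsewhere. Hence
\[
 \mu(t)\Big(v-\frac1\tau\Big)=\int_\R(s^2-1)\big(f_1(s)-f_2(s)\big)ds\le0 .
\]

(ii) Draw $Y,Y'$ independently from the given distribution, and put $\alpha:=(Y+Y')/2$ and $\beta:=(Y-Y')/2$. The variance of $Y$ equals $2\E\beta^2$. The pair $(\alpha,\beta)$ has density proportional to $e^{2\theta\alpha-t\alpha^2-t\beta^2}$ on the set $|\alpha|+|\beta|\le1$. So the density of $\beta$ is proportional to
\[
 e^{-t\beta^2}\int_0^{1-|\beta|}\cosh(2\theta\alpha)\,e^{-t\alpha^2}d\alpha .
\]
Dividing this by the same expression for $\theta=0$ gives the average of $\cosh(2\theta\alpha)$ over $[0,1-|\beta|]$ with weight $e^{-t\alpha^2}$. For $\theta\neq0$ that average is strictly decreasing in $|\beta|$. By Chebyshev's association inequality, reweighting by such a function strictly decreases $\E\beta^2$.
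\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
The function $e^{-V_t}$ is even and solves the heat equation, which gives the formula for $\partial_tV_t$. The triangle inequality and Jensen's inequality give $\big|V_t(s)-|s|\big|\le\log\E e^{\sqrt t|g|}$.

Let $Y$ have density proportional to $e^{-|y|-(y-s)^2/(2t)}$. Differentiation gives
\[
 V_t'(s)=\E[\mathrm{sign}\,Y]\in[-1,1],\qquad V_t''(s)=\tfrac1t\,\mathrm{Cov}(\mathrm{sign}\,Y,\,Y)>0 .
\]

For the upper bound on $V_t''$, recall the identity $e^{-|s|}=\E e^{-s^2/(2g^2)}$. Convolution with $\mathcal N(0,t)$ turns $e^{-\lambda s^2/2}$ into $(1+\lambda t)^{-1/2}e^{-\lambda s^2/(2+2\lambda t)}$. Hence $e^{-V_t(s)}=\int e^{-\lambda s^2/2}d\rho(\lambda)$ for a finite positive measure $\rho$ on $[0,1/t]$. Let $\bar\lambda(s)$ be the mean of $\lambda$ under the probability measure proportional to $e^{-\lambda s^2/2}d\rho(\lambda)$. Then $V_t'(s)=s\bar\lambda(s)$. Also $\bar\lambda'(s)$ is $-s$ times the variance of $\lambda$ under this measure, so $\bar\lambda$ is nonincreasing on $[0,\infty)$. For $s\ge0$ we conclude that
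\[
 V_t''(s)=\bar\lambda(s)+s\bar\lambda'(s)\le\bar\lambda(0)=V_t''(0).\qedhere
\]
\end{proof}

\end{document}
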